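# An inertial method for weak and proper solutions of split vector equilibrium and fixed point problems with finitely many criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aremu, Abass, Mebawondu and Oyewole proved a strong convergence theorem for a split vector equilibrium and fixed point problem in Hilbert spaces. They assume a strong solution, together with a quasiconvexity condition that forces the problem to be scalar. We remove both restrictions, and compactness, for monotone, cone-convex, locally bounded bifunctions with values in finite-dimensional spaces, under the usual semicontinuity conditions. With scalarizations selected by a finite search at each stage, their iteration converges strongly to a weak solution whenever one exists, although the solution set may be nonconvex. The same holds for proper solutions, and for the solutions attached to any σ-compact set of weights. Among Borel sets of weights, σ-compactness is also necessary: without it, no deterministic method based on evaluations of the mappings converges for all solvable problems. No such method exists for efficient solutions with three criteria, or for weak solutions under the infinite-dimensional Lorentz order.

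**Keywords** Vector equilibrium problem · Split problem · Weak efficiency · Proper efficiency · Inertial method · Nonexpansive mapping

**Mathematics Subject Classification** 47H09 · 47J25 · 90C29

## 1 Introduction

A vector equilibrium problem has several notions of solution. Let $C$ be a closed convex subset of a Hilbert space, let $P$ be a closed convex cone in a space $Y$ with $e\in\operatorname{int}P$, and let $G:C\times C\to Y$. A point $x\in C$ is

- a *strong* solution if $G(x,y)\in P$ for all $y\in C$;
- a *proper* solution if some linear functional $\ell$, positive on $P\setminus\{0\}$, satisfies $\ell G(x,y)\ge0$ for all $y\in C$;
- an *efficient* solution if $G(x,y)\notin -P\setminus\{0\}$ for all $y\in C$;
- a *weak* solution if $G(x,y)\notin-\operatorname{int}P$ for all $y\in C$.

For a pointed cone in finite dimension, each notion implies the next. For $Y=\mathbb R$, all four give the problem of Blum and Oettli [3].

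Shan and Huang [16] introduced a vector resolvent for strong solutions, and Kazmi et al. [11] studied a split problem. Aremu et al. [1] considered the mixed bifunctions

$$
\begin{aligned}
G_1(x,y)&=F_1(x,y)+\Phi_1(y)-\Phi_1(x)+\langle\Psi_1x,y-x\rangle e,\qquad x,y\in C\subset H_1,\\
G_2(x,y)&=F_2(x,y)+\Phi_2(y)-\Phi_2(x)+\langle\Psi_2x,y-x\rangle d,\qquad x,y\in Q\subset H_2,
\end{aligned}
$$

where $G_2$ takes values in a space $Z$ ordered by a cone $D$ with $d\in\operatorname{int}D$. Given a bounded linear operator $A:H_1\to H_2$ and nonexpansive mappings $T_1,\dots,T_N:C\to C$, the problem is to

$$
\text{find }x\in\bigcap_{i=1}^N Fix(T_i)\text{ such that $x$ is a solution for $G_1$ and $Ax$ is a solution for $G_2$.}\tag{1}
$$

For compact $C$ and $Q$, Theorem 3.1 of [1] asserts that

$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=K_r^{F_1}(I-\xi A^*(I-K_s^{F_2})A)w_n,\\
x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\eta B)]W_ny_n
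\end{cases}\tag{2}
$$

converges in norm to a strong solution of (1), if there is one. Oyewole and Mewomo [15] treated a related problem in Banach spaces, and Chuasuk and Kaewcharoen [7] gave an inertial method for scalar data that does not use $\|A\|$.

**Remark 1.1** The theorem of [1] has two serious restrictions.

(i) Its vector resolvents rest on a proper quasiconvexity assumption, (A7), which forces the bifunctions to be scalar (Lemma 2.4).

(ii) For $G(x,y)=\Phi(y)-\Phi(x)$, a strong solution minimizes all criteria at once. There is none when the criteria conflict.

Weak solutions of a single problem were approximated by Bonnel et al. [4] in vector optimization, and by Iusem and Mohebbi [9] under solvability of a strong dual problem. In (1) there is a further difficulty. The weights whose scalarized problems are compatible with the other constraints are unknown and may be isolated, and the solution set may be disconnected (Section 4). Finding its nearest point is a form of optimization over the efficient set [2]. We know of no earlier strong convergence theorem for (1) that assumes only a weak or a proper solution.

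For finite-dimensional $Y$ and $Z$, under conditions (B1) and (B2) below, we prove the following.

1. With suitably selected scalarizations, (2) converges strongly to a weak, proper or strong solution, as prescribed, whenever one of that kind exists. Any σ-compact set of admissible weights is allowed (Theorem 3.1 and Corollary 3.2).
2. In the Halpern case $\gamma=\eta=0$, the weak solution obtained is globally nearest to $u$ up to any prescribed tolerance.
3. For Borel sets of weights, σ-compactness is necessary for any deterministic method based on evaluations. Efficient solutions cannot in general be approximated by such methods, although they lie between proper and weak ones. Finite dimensionality cannot be omitted either (Theorem 3.5).

The search for weights is expensive, and we make no claim of practical efficiency.

Several ideas are borrowed. The argument for a fixed scalarization is standard; compare Maingé [13]. Integrals of resolvents are studied by Bùi and Combettes [6]. Our selection rule adapts the proof of the low basis theorem of Jockusch and Soare [10], and the contrast between σ-compact spaces and Baire space for abstract choice problems appears in Brattka et al. [5]. The negative results use resisting oracles in the sense of Nemirovsky and Yudin [14].

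## 2 Preliminaries

Let $C$ and $Q$ be nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$. We write $\rightharpoonup$ for weak convergence and $P_X$ for the metric projection onto $X$. We use the demiclosedness principle: if $T$ is nonexpansive on a closed convex set, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.

Unless stated otherwise, $Y$ and $Z$ are nonzero Euclidean spaces identified with their duals, and $P$ and $D$ are pointed closed convex cones with interior points $e$ and $d$. The set

$$\Lambda_P=\{\ell:\ \ell\ge0\text{ on }P,\ \ell(e)=1\}$$

is compact, and $v\in P$ if and only if $\ell(v)\ge0$ for all $\ell\in\Lambda_P$. Define $\Lambda_D$ likewise. We impose the following conditions on $G=G_1$, and their analogues on $G_2$.

**(B1)** For each $\ell\in\Lambda_P$, the function $g=\ell G$ satisfies, for all $x,y,z\in C$:

- $g(x,x)=0$ and $g(x,y)+g(y,x)\le0$;
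- $g(x,\cdot)$ is convex and lower semicontinuous;
- $\limsup_{t\downarrow0}g(x+t(z-x),y)\le g(x,y)$.

**(B2)** For $\ell,\ell'\in\Lambda_P$, the function $(\ell-\ell')G$ is bounded near each point $(x,x)$ of $C\times C$.

Condition (B2) holds if $G$ is continuous, and it is void if $Y=\mathbb R$. Put $EP(g)=\{x\in C:g(x,y)\ge0\ \forall y\in C\}$.

**Lemma 2.1** [8] *Let $g$ be as in (B1) and $r>0$. For each $z\in H_1$ there is a unique $x=J_r^gz\in C$ such that*
$$rg(x,y)+\langle y-x,x-z\rangle\ge0\quad\forall y\in C.$$
*The mapping $J_r^g$ is firmly nonexpansive, and $Fix(J_r^g)=EP(g)$ is closed and convex.*

**Lemma 2.2** *Assume (B1) and (B2). For each compact $X\subset H_1$ there is $M$ such that*
$$\|J_r^{\ell G}z-J_r^{\ell'G}z\|\le M|\ell-\ell'|^{1/2}\qquad(z\in X,\ \ell,\ell'\in\Lambda_P).$$

*Proof* Let $x=J_r^{\ell G}z$ and $x'=J_r^{\ell'G}z$. Put $g(p,q)=r\ell G(p,q)+\langle q-p,p-z\rangle$, and define $g'$ in the same way with $\ell'$. Let $y=(1-t)x+tx'$ with $0\le t\le1$.

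Monotonicity gives $g'(y,x')\le0$, and convexity gives $0\le(1-t)g'(y,x)+tg'(y,x')$. Hence $g'(y,x)\ge0$ for $t<1$. For $t=1$ this holds by the definition of $x'$. Also $g(y,x)\le-g(x,y)-\|y-x\|^2\le-\|y-x\|^2$. Therefore
$$\|y-x\|^2\le r(\ell'-\ell)G(y,x).$$

Let $X'\subset C$ be compact. Apply (B2) to finitely many differences that form a basis of $\operatorname{span}(\Lambda_P-\Lambda_P)$. This gives $\varepsilon,M'>0$ such that $|(\ell'-\ell)G(y,x)|\le M'|\ell-\ell'|$ whenever $x\in X'$, $y\in C$ and $\|y-x\|\le\varepsilon$. Thus
$$\min\{\varepsilon,\|x-x'\|\}^2\le rM'|\ell-\ell'|\quad\text{if }x\in X'.\tag{3}$$

Taking $X'=\{x\}$ shows that $J_r^{\ell G}z$ is continuous in $\ell$. By nonexpansiveness it is jointly continuous in $(\ell,z)$. We may therefore take $X'=\{J_r^{\ell G}z:\ell\in\Lambda_P,\ z\in X\}$ in (3). This set is bounded, so the lemma follows. □

Put $\Lambda=\Lambda_P\times\Lambda_D$. For a *weight* $\omega=(\ell_1,\ell_2)\in\Lambda$, let $J_1^\omega=J_r^{\ell_1G_1}$, $J_2^\omega=J_s^{\ell_2G_2}$ and
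$$\Gamma_\omega=\Big\{x\in\bigcap_i Fix(T_i):\ x\in EP(\ell_1G_1),\ Ax\in EP(\ell_2G_2)\Big\}.$$

To include strong solutions we also allow mixtures of weights. Let $\mathcal M$ be the set of Borel probability measures on $\Lambda$, with the Kantorovich metric
$$\rho(\tau,\tau')=\inf_\pi\int|\omega-\omega'|\,d\pi,$$
where $\pi$ ranges over the couplings of $\tau$ and $\tau'$. This space is compact, and the finitely supported measures are dense in it. We identify a weight with its Dirac measure. For $\tau\in\mathcal M$ and $\Omega\subset\mathcal M$, put

$$K_i^\tau=\int J_i^\omega\,d\tau(\omega),\qquad \Gamma_\tau=\bigcap_{\omega\in\operatorname{supp}\tau}\Gamma_\omega,\qquad\Gamma(\Omega)=\bigcup_{\tau\in\Omega}\Gamma_\tau .$$

Each $K_i^\tau$ is firmly nonexpansive, $K_1^\tau$ maps into $C$, and each $\Gamma_\tau$ is closed and convex.

Fix $a\in(0,\frac12]$ and numbers $\lambda_{n,i}\in[a,1-a]$. As in [1], let
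$$U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N}.$$
Fix $\xi>0$ with $\xi\|A\|^2<2$. For $x\in H_1$, write $z=x-\xi A^*(I-K_2^\tau)Ax$ and $y=K_1^\tau z$. Define $V_n^\tau x=W_ny$ and

$$R_n^\tau(x)=\int\big(\|Ax-J_2^\omega Ax\|^2+\|z-J_1^\omega z\|^2\big)d\tau+\sum_{i=1}^N\|T_iU_{n,i-1}y-y\|^2 .$$

**Lemma 2.3** *Let $c=\min\{a^{N+1},\xi(2-\xi\|A\|^2)\}$.*

(i) *$V_n^\tau$ is nonexpansive, and $\|V_n^\tau x-x\|\le(2+\xi\|A\|)R_n^\tau(x)^{1/2}$.*

(ii) *If $q\in\Gamma_\tau$, then $\|V_n^\tau x-q\|^2\le\|x-q\|^2-cR_n^\tau(x)$.*

(iii) *If $x_k\rightharpoonup\bar x$ and $R_{n_k}^\tau(x_k)\to0$ for some indices $n_k$, then $\bar x\in\Gamma_\tau$.*

*Proof* (i) Since $I-K_2^\tau$ is firmly nonexpansive and $\xi\|A\|^2<2$, the mapping $x\mapsto z$ is nonexpansive. So are $K_1^\tau$ and all $U_{n,i}$. With $R=R_n^\tau(x)$, we have
$$\|z-x\|\le\xi\|A\|\sqrt R,\qquad\|y-z\|\le\sqrt R,\qquad\|U_{n,i}y-y\|\le\sqrt R.\tag{4}$$

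(ii) Put $b_\omega=Ax-J_2^\omega Ax$. On the support of $\tau$ we have $\langle Ax-Aq,b_\omega\rangle\ge\|b_\omega\|^2$. Jensen's inequality and firm nonexpansiveness give
$$\|z-q\|^2\le\|x-q\|^2-\xi(2-\xi\|A\|^2)\int\|b_\omega\|^2d\tau,$$
$$\|y-q\|^2\le\|z-q\|^2-\int\|z-J_1^\omega z\|^2d\tau .$$
The numbers $\chi_i=\|y-q\|^2-\|U_{n,i}y-q\|^2\ge0$ satisfy $\chi_i\ge a\chi_{i-1}+a^2\|T_iU_{n,i-1}y-y\|^2$. Hence $\chi_N\ge a^{N+1}\sum_i\|T_iU_{n,i-1}y-y\|^2$, and (ii) follows.

(iii) By (4), the corresponding points $z_k$, $y_k$ and $U_{n_k,i}y_k$ converge weakly to $\bar x$. Also $(I-T_i)U_{n_k,i-1}y_k\to0$, so $T_i\bar x=\bar x$. Along a subsequence the integrand in $R_{n_k}^\tau(x_k)$ tends to zero $\tau$-almost everywhere. Demiclosedness gives $J_1^\omega\bar x=\bar x$ and $J_2^\omega A\bar x=A\bar x$ for almost every $\omega$. By Lemma 2.2 these equalities hold on the whole support. □

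The next lemma justifies Remark 1.1(i). A mapping $h$ is *properly $P$-quasiconvex* if, whenever $y$ lies in a segment $[y_0,y_1]$, either $h(y_0)-h(y)\in P$ or $h(y_1)-h(y)\in P$.

**Lemma 2.4** *Let $Y$ be any real topological vector space, let $P\ne Y$ be a closed convex cone with $e\in\operatorname{int}P$, and define $\Lambda_P$ using continuous functionals. Assume (B1). Suppose that*
$$y\mapsto G(x,y)+r^{-1}\langle y-x,x-z\rangle e$$
*is properly $P$-quasiconvex for all $x\in C$ and $z\in H_1$. Then $g=\ell G$ does not depend on $\ell\in\Lambda_P$, and $G(x,y)+te\in P$ if and only if $g(x,y)+t\ge0$.*

*Proof* Fix $x\neq y$ and put $h(t)=G(x,x+t(y-x))$. Varying $z$ shows that $h(t)-\sigma te$ is properly $P$-quasiconvex on $[0,1]$ for every real $\sigma$.

For $t_0<t_1<t_2$, let $q_-$ and $q_+$ be the difference quotients of $h$ on $[t_0,t_1]$ and $[t_1,t_2]$. For every $\sigma$, either $\sigma e-q_-\in P$ or $q_+-\sigma e\in P$. Hence $\ell(q_-)\le\ell'(q_+)$ for all $\ell,\ell'\in\Lambda_P$, since otherwise an intermediate $\sigma$ would violate both alternatives.

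The functions $\ell h$ and $\ell'h$ therefore have equal derivatives almost everywhere. They are finite, convex and lower semicontinuous on $[0,1]$, hence absolutely continuous, and both vanish at $0$. So they coincide. The last assertion follows because, by separation, $P=\{v:\ell(v)\ge0\ \forall\ell\in\Lambda_P\}$. □

**Lemma 2.5** (Hurewicz; see [12, Theorem 21.18]) *If a Borel subset $\Omega$ of a compact metric space is not σ-compact, then the space contains a Cantor set $\mathcal E$ such that $\mathcal E\setminus\Omega$ is countable and dense in $\mathcal E$.*

## 3 Main results

Let $u\in H_1$, let $f$ be a $\lambda$-contraction of $H_1$, and let $B$ be a bounded linear operator with $\langle Bx,x\rangle\ge\mu\|x\|^2$, where $\mu>0$. Let $r,s>0$, and let $\gamma,\eta\ge0$ satisfy $\gamma\lambda<1+\eta\mu$. We assume:

**(C1)** $\alpha_n\ge0$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

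**(C2)** $\beta_n\ge0$, $\alpha_n+\beta_n\le1-a$, $\lambda_{n,i}\in[a,1-a]$, $\xi>0$ and $\xi\|A\|^2<2$.

Put $L=I+\eta B$ and
$$S_n^\tau(x,w)=\alpha_n(u+\gamma f(x))+\beta_nx+[(1-\beta_n)I-\alpha_nL]V_n^\tau w .$$
The *trial sequence* of $\tau$ is given by $v_1(\tau)=u$ and $v_{n+1}(\tau)=S_n^\tau(v_n(\tau),v_n(\tau))$. Its *energies* are

$$E_n(\tau)=\frac{\sum_{i<n}\big(\alpha_i\|v_{i+1}(\tau)-u\|^2+acR_i^\tau(v_i(\tau))\big)}{1+\sum_{i<n}\alpha_i},\qquad E(\tau)=\sup_nE_n(\tau).$$

**The selection rule.** Let $\Omega\subset\mathcal M$ be the union of nonempty compact sets $\Omega_1\subset\Omega_2\subset\cdots$. Fix $\delta>0$ and a dense sequence $\{\zeta_m\}$ in $\Omega$.

Put $n_1=1$, and let $n_{k+1}$ be the least integer with $\sum_{n_k\le n<n_{k+1}}\alpha_n\ge1$. Let $\mathcal G_k$ be a finite set of finitely supported measures such that every point of $\Omega_k$ is within $n_{k+1}^{-7}$ of $\mathcal G_k$. For $1\le m\le k$ and $j\ge1$, define

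$$
\begin{aligned}
\Delta^k_{0,m}(\tau)&=\max\Big\{\rho(\tau,\Omega_m),\ \max_{i\le n_{k+1}}E_i(\tau)-m\delta\Big\},\\
\Delta^k_{2j-1,m}(\tau)&=\rho(\tau,\zeta_m)-1/j,\\
\Delta^k_{2j,m}(\tau)&=\max_{m\le i\le n_{k+1}}\|v_i(\tau)-v_m(\tau)\|-1/j .
\end{aligned}
$$

These quantities test, respectively, solvability, the location of $\tau$, and the Cauchy property of the trial sequence. For $j\ge0$, let $\sigma_j^k(\tau)$ be the least $m\le k$ with $\Delta_{j,m}^k(\tau)\le1/k$, or $k+1$ if there is none. Choose

$$\tau_k\in\mathcal G_k\ \text{ minimizing }\ (\sigma_0^k(\tau),\dots,\sigma_k^k(\tau))\ \text{ lexicographically}.\tag{5}$$

Each choice uses finitely many evaluations of the scalar resolvents and the other mappings.

**Theorem 3.1** *Let $Y$ and $Z$ be finite-dimensional, let $G_1$ and $G_2$ satisfy (B1) and (B2), and let $T_1,\dots,T_N:C\to C$ be nonexpansive. With the data above, assume (C1), (C2) and $\Gamma(\Omega)\ne\emptyset$. Given $x_0,x_1\in H_1$, define for $n_k\le n<n_{k+1}$*

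$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
y_n=K_1^{\tau_k}(I-\xi A^*(I-K_2^{\tau_k})A)w_n,\\
x_{n+1}=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+[(1-\beta_n)I-\alpha_n(I+\eta B)]W_ny_n,
\end{cases}\tag{6}
$$

*where $\tau_k$ is given by (5) and*

**(C3)** $\ \iota_k:=\sum_{n_k\le n<n_{k+1}}|\theta_n|\,\|x_n-x_{n-1}\|\to0$.

*Then $\{\tau_k\}$ converges to some $\tau^*\in\Omega$ with $\Gamma_{\tau^*}\ne\emptyset$, and $\{x_n\}$ converges strongly to*
$$x^*=P_{\Gamma_{\tau^*}}(u+\gamma f(x^*)-\eta Bx^*)\in\Gamma(\Omega).$$
*If moreover $\gamma=\eta=0$ and $\Omega_m=\Omega$ for all $m$, then*
$$\|x^*-u\|^2\le\operatorname{dist}(u,\Gamma(\Omega))^2+\delta.\tag{7}$$

Condition (C3) holds if $|\theta_n|\|x_n-x_{n-1}\|$ is summable, as in [1], or is $o(\alpha_n)$.

*Proof* Choose $\nu\in(\gamma\lambda,1+\eta\mu)$ and put $\kappa=\nu-\gamma\lambda$. For small $t\ge0$,
$$\|I-tL\|^2\le1-2t(1+\eta\mu)+t^2\|L\|^2\le(1-t\nu)^2.$$
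Hence, for all large $n$, the number $b_n=1-\beta_n-\nu\alpha_n$ lies in $[a/2,1]$ and bounds $\|(1-\beta_n)I-\alpha_nL\|$. For these $n$ and all $\tau$,

$$\|S_n^\tau(x,w)-S_n^\tau(x',w')\|\le(\beta_n+\gamma\lambda\alpha_n)\|x-x'\|+b_n\|V_n^\tau w-V_n^\tau w'\|.\tag{8}$$

The two coefficients add up to $1-\kappa\alpha_n$.

When $\tau$ is fixed, write $v_n=v_n(\tau)$ and $R_n=R_n^\tau(v_n)$. Lemma 2.3(i) gives a constant $M_0$ with
$$\|v_{n+1}-v_n\|\le M_0\big(\alpha_n(1+\|v_n\|)+\sqrt{R_n}\big).\tag{9}$$
The proof has five steps.

**Step 1.** *If $\Gamma_\tau\ne\emptyset$, then $E(\tau)<\infty$ and $v_n\to p(\tau)$, the unique point with $p=P_{\Gamma_\tau}(u+\gamma f(p)-\eta Bp)$.*

The operator $L-\gamma f$ is Lipschitz and strongly monotone. So there is a unique $p\in\Gamma_\tau$ such that $\bar g=u+\gamma f(p)-Lp$ satisfies
$$\langle\bar g,q-p\rangle\le0\quad\forall q\in\Gamma_\tau.\tag{10}$$
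This is the stated projection equation.

Since $S_n^\tau(p,p)=p+\alpha_n\bar g$, inequality (8) gives $\|v_{n+1}-p\|\le(1-\kappa\alpha_n)\|v_n-p\|+\alpha_n\|\bar g\|$ for large $n$. Thus $\{v_n\}$ is bounded. Now square (8), and use convexity, Lemma 2.3(ii) and $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$. For large $n$ we obtain

$$\|v_{n+1}-p\|^2\le(1-\kappa\alpha_n)\|v_n-p\|^2+t_n,\qquad t_n=2\alpha_n\langle\bar g,v_{n+1}-p\rangle-\tfrac{ac}2R_n.\tag{11}$$

Summation gives $\sum_{i<n}R_i=O(1+\sum_{i<n}\alpha_i)$, so $E(\tau)<\infty$.

Let $\varepsilon>0$, and suppose that $t_n>\varepsilon\alpha_n$ for infinitely many $n$. Along these indices, $\langle\bar g,v_{n+1}-p\rangle>\varepsilon/2$ and $R_n=O(\alpha_n)\to0$. By (9) and Lemma 2.3(iii), a weak cluster point of the corresponding $v_{n+1}$ lies in $\Gamma_\tau$. This contradicts (10).

Hence $t_n\le\varepsilon\alpha_n$ eventually. By (11) and (C1), $\limsup\|v_n-p\|^2\le\varepsilon/\kappa$. Therefore $v_n\to p$.

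**Step 2.** *If $E(\tau)<\infty$, then $\Gamma_\tau\ne\emptyset$. If also $\gamma=\eta=0$, then $E(\tau)=\operatorname{dist}(u,\Gamma_\tau)^2$.*

Since $\sum\alpha_n=\infty$, there are infinitely many $n$ with $\alpha_n>0$ and
$$\alpha_n\|v_{n+1}-u\|^2+acR_n\le(E(\tau)+1)\alpha_n.$$
Along them, $v_{n+1}$ is bounded and $R_n\to0$. By (9), $v_n$ is bounded along them too. Lemma 2.3(iii) gives $\Gamma_\tau\neq\emptyset$.

If $\gamma=\eta=0$, then $p=P_{\Gamma_\tau}u$ and $v_{n+1}=\alpha_nu+\beta_nv_n+(1-\alpha_n-\beta_n)V_n^\tau v_n$. The variance identity for this convex combination and Lemma 2.3(ii) give, for all $n$,
$$\|v_{n+1}-p\|^2+\alpha_n\|v_{n+1}-u\|^2+acR_n\le\|v_n-p\|^2+\alpha_n\|u-p\|^2.$$
Summing and using $v_1=u$, we get $E(\tau)\le\|u-p\|^2$. The reverse inequality follows from $v_n\to p$ and (C1).

**Step 3.** *Each $v_n$ and each $E_n$ is continuous on $\mathcal M$. If $\Gamma_\tau\ne\emptyset$, then, uniformly over $\tau'$ with $\rho(\tau,\tau')\le n^{-7}$,*
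$$\max_{i\le n}\big(\|v_i(\tau')-v_i(\tau)\|+|E_i(\tau')-E_i(\tau)|\big)=O(n^{-3/2})\quad\text{as }n\to\infty.\tag{12}$$

Fix $\tau$ and a compact set $X\subset H_1$, and put $h=\rho(\tau,\tau')^{1/2}$. The constants below may depend on $\tau$ and $X$, but not on $n$ or $\tau'$.

If a function on $\Lambda$ is Hölder continuous with exponent $1/2$ and constant $M$, then its integrals against $\tau$ and $\tau'$ differ by at most $Mh$, by Jensen's inequality. Apply Lemma 2.2 on the compact sets $AX$ and $(I-\xi A^*(I-K_2^\tau)A)X$. For $x\in X$, the points $z$, $y$ and $V_n^\tau x$ then change by at most $\|x-x'\|+M_1h$ when $(\tau,x)$ is replaced by $(\tau',x')$.

The vectors whose squared norms make up $R_n^\tau(x)$ are Lipschitz in $x$, $z$ or $y$, and are bounded on bounded sets, uniformly in $n$ and $\omega$. For $x\in X$ the integrand is also uniformly Hölder in $\omega$. Changing first the points and then the measure gives
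$$|R_n^{\tau'}(x')-R_n^\tau(x)|\le M_2(h+\|x-x'\|)\qquad(x\in X,\ \|x-x'\|\le1).$$

The mappings $x\mapsto S_n^{\tau'}(x,x)$ are uniformly Lipschitz. By (8) they are nonexpansive beyond an index independent of $\tau'$. So if $v_1(\tau),\dots,v_n(\tau)\in X$, induction gives
$$\max_{i\le n}\|v_i(\tau')-v_i(\tau)\|\le M_3nh.$$
When $M_3nh\le1$, it follows that $\max_{i\le n}|E_i(\tau')-E_i(\tau)|\le M_4n^2h$.

Taking $X$ finite proves continuity. If $\Gamma_\tau\neq\emptyset$, the closure of the whole trial sequence is compact by Step 1. Taking it as $X$ proves (12).

**Step 4.** *There is $\tau^*\in\Omega$ with $\Gamma_{\tau^*}\neq\emptyset$ such that $\tau_k\to\tau^*$ and*
$$\varepsilon_k:=\max_{n_k\le i\le n_{k+1}}\|v_i(\tau_k)-p(\tau^*)\|\to0.\tag{13}$$

The functions $\Delta^k_{j,m}$ are continuous in $\tau$ and nondecreasing in $k$. So the sets
$$\mathcal X_{j,m}=\{\tau\in\mathcal M:\Delta_{j,m}^k(\tau)\le0\ \ \forall k\ge m\}$$
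are compact. Put $\Omega^+=\{\tau\in\Omega:\Gamma_\tau\ne\emptyset\}$, which is nonempty. We have $\mathcal X_{0,m}=\{\tau\in\Omega_m:E(\tau)\le m\delta\}$. By Steps 1 and 2 and the density of $\{\zeta_m\}$,
$$\Omega^+=\bigcup_m\mathcal X_{0,m},\qquad\Omega^+\subset\bigcup_m\mathcal X_{j,m}\quad(j\ge1).$$
We can therefore define $m_0,m_1,\dots$ successively, taking $m_j$ to be the least $m$ with
$$\mathcal X_{j,m}\cap\bigcap_{i<j}\mathcal X_{i,m_i}\ne\emptyset.$$
By compactness there is $\tau^*\in\bigcap_j\mathcal X_{j,m_j}\subset\Omega^+$. We claim that, for each $j$,
$$\sigma_j^k(\tau_k)=m_j\quad\text{for all large }k.\tag{14}$$

For $k\ge m_0$, choose $\tau_k^*\in\mathcal G_k$ within $n_{k+1}^{-7}$ of $\tau^*$. Since $n_{k+1}>k$, estimate (12) gives $\Delta^k_{j,m_j}(\tau_k^*)\le1/k$ for large $k$. Thus, for each $j$, eventually $\sigma_j^k(\tau_k^*)\le m_j$.

Assume (14) for all indices $i<j$. For large $k$ we then have $\sigma_i^k(\tau_k^*)\le m_i=\sigma_i^k(\tau_k)$ for $i<j$. By (5) these are equalities, and $\sigma_j^k(\tau_k)\le\sigma_j^k(\tau_k^*)\le m_j$.

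Suppose that $\sigma_j^k(\tau_k)=m<m_j$ for infinitely many $k$, and let $\bar\tau$ be a cluster point of these $\tau_k$. For fixed $k'\ge m$ and large such $k$,
$$\Delta_{j,m}^{k'}(\tau_k)\le\Delta_{j,m}^k(\tau_k)\le1/k.$$
Hence $\bar\tau\in\mathcal X_{j,m}$. In the same way $\bar\tau\in\mathcal X_{i,m_i}$ for $i<j$. This contradicts the minimality of $m_j$ and proves (14).

The tests with index $2j-1$ now give $\rho(\tau_k,\tau^*)\le2/j+1/k$ for large $k$. So $\tau_k\to\tau^*$. The tests with index $2j$, with $m=m_{2j}$, give $\|v_m(\tau^*)-p(\tau^*)\|\le1/j$ and, for large $k$,
$$\varepsilon_k\le\frac1j+\frac1k+\|v_m(\tau_k)-v_m(\tau^*)\|+\frac1j .$$
Letting $k\to\infty$ and then $j\to\infty$ proves (13).

**Step 5.** *The sequence $\{x_n\}$ converges to $x^*=p(\tau^*)$, and (7) holds in the stated case.*

For large $k$ and $n_k\le n<n_{k+1}$, inequality (8) gives
$$\|x_{n+1}-v_{n+1}(\tau_k)\|\le(1-\kappa\alpha_n)\|x_n-v_n(\tau_k)\|+\|w_n-x_n\|.$$
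Consequently
$$\|x_{n_{k+1}}-x^*\|\le\exp(-\kappa)\|x_{n_k}-x^*\|+2\varepsilon_k+\iota_k,$$
so $x_{n_k}\to x^*$. For $n_k\le n\le n_{k+1}$ we likewise have $\|x_n-x^*\|\le\|x_{n_k}-x^*\|+2\varepsilon_k+\iota_k$. Hence $x_n\to x^*$.

Finally, let $\gamma=\eta=0$ and $\Omega_m=\Omega$. Step 2 and the minimality of $m_0$ give
$$\|x^*-u\|^2=E(\tau^*)\le m_0\delta,\qquad\operatorname{dist}(u,\Gamma(\Omega))^2=\inf_\Omega E\ge(m_0-1)\delta.$$
This proves (7). □

Three choices of $\Omega$ give the usual notions of solution.

**Corollary 3.2** *Let $Y$ and $Z$ be finite-dimensional, and assume (B1), (B2) and (C1)–(C3).*

(i) *If (1) has a weak solution, then (6) with $\Omega_m=\Lambda$ converges strongly to a weak solution. For $\gamma=\eta=0$, the limit minimizes $\|x-u\|^2$ over all weak solutions up to $\delta$.*

(ii) *If (1) has a proper solution, then (6) converges strongly to a proper solution when $\Omega$ consists of the weights that are positive on $P\setminus\{0\}$ and $D\setminus\{0\}$.*

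(iii) *If the set $\Gamma$ of strong solutions is nonempty, and $\Omega$ consists of one measure of full support, then (6) converges strongly to $x^*=P_\Gamma(u+\gamma f(x^*)-\eta Bx^*)$.*

*Proof* (i) A point $x$ is a weak solution for $G_1$ exactly when the convex set $G_1(x,C)+P$ misses $-\operatorname{int}P$. By separation, this means that $x\in EP(\ell G_1)$ for some $\ell\in\Lambda_P$. The same holds for $G_2$, so $\Gamma(\Lambda)$ is the set of weak solutions.

(ii) The admissible functionals for $P$ form the union of the compact sets $\{\ell\in\Lambda_P:\ell(v)\ge|v|/m\ \forall v\in P\}$, and similarly for $D$. So $\Omega$ is σ-compact.

(iii) Here $\Gamma(\Omega)=\bigcap_{\omega\in\Lambda}\Gamma_\omega=\Gamma$. □

In (i) and (ii), $\mathcal G_k$ can be a grid of $O(n_{k+1}^{7q})$ weights, where $q=\dim Y+\dim Z-2$. In (iii) it can be a single measure, so no trial sequences are needed.

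We next recover the theorem of [1].

**Corollary 3.3** *Let $Y$ and $Z$ be arbitrary Hausdorff topological vector spaces, with closed convex cones $P\neq Y$ and $D\ne Z$ having interior points $e$ and $d$. Let $F_i$ and $\Phi_i$ satisfy (A1)–(A7) of [1], and let $\Psi_i$ be monotone and continuous. Assume (C1)–(C3) and that the set $\Gamma$ of strong solutions is nonempty. Then (2) converges strongly to $x^*=P_\Gamma(u+\gamma f(x^*)-\eta Bx^*)$. The sets $C$ and $Q$ need not be compact.*

*Proof* Assumptions (A1)–(A6) are monotonicity, convexity and continuity conditions that give (B1). Assumption (A7) is the quasiconvexity hypothesis of Lemma 2.4, because the term containing $\Psi_i$ only shifts $z$. So the strong solutions and vector resolvents are those of two scalar bifunctions. Apply Theorem 3.1 to these. Then (B2) is void, $\mathcal M$ is a single point, and (6) is (2). □

**Remark 3.4** We read [1] with the following conventions.

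- The resolvents include $\Psi_i$, as in its Example 4.1.
- The coefficients of $W_n$ stay away from $0$ and $1$, as the constant coefficients in its Lemma 2.7 do.
- We use $\gamma\lambda<1+\eta\mu$, which its estimates (16) and (17) require. Its printed bound $\gamma\lambda<(1+\eta)\mu$ implies ours when $\mu\le1$.

Its intended condition $\limsup\beta_n<1$ gives our bound on $\alpha_n+\beta_n$ after finitely many terms are discarded.

We now turn to the limits of Theorem 3.1. Let $N=1$, and let all data except $T_1$ be known completely. A *method* is a deterministic rule which, at step $n$, chooses $z_n\in C$, learns $T_1z_n$, and outputs $x_n$. Its choices may depend in any way on the values learned so far. Allowing finitely many evaluations per step gives nothing more, since outputs can be repeated. In particular, (5)–(6) with $\theta_n=0$ and a fixed rule for ties is a method.

**Theorem 3.5** *In each case below there are fixed data, with $F_i=0$, $\Psi_i=0$ and $\Phi_i$ continuous and linear, having the following property. For every method there is a metric projection $T_1$ such that (1) has a solution of the stated kind, but the outputs do not converge weakly to any such solution.*

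(i) *Solutions in $\Gamma(\Omega)$, where $P$ and $D$ are any cones as in Section 2 and $\Omega\subset\Lambda$ is any Borel set that is not σ-compact.*

(ii) *Efficient solutions, with $H_1=Y=\mathbb R^3$ and $P=\mathbb R^3_+$.*

(iii) *Weak solutions, with $H_1=Y$ an infinite-dimensional Hilbert space, $C$ its unit ball and $P$ the Lorentz cone.*

*In (i) and (ii), $C$ and $Q$ are compact and finite-dimensional.*

Thus, for a nonempty Borel set $\Omega\subset\Lambda$, methods that converge to a point of $\Gamma(\Omega)$ for all solvable problems satisfying (B1) and (B2) exist **if and only if $\Omega$ is σ-compact**.

*Proof* Parts (i) and (ii) rest on the following claim.

**Claim.** *Let $C\ni0$ be a compact convex set in a Euclidean space. Let $\mathcal E\subset C$ be a nonempty compact set without isolated points, lying on a sphere centred at $0$. Let $\mathcal B$ be countable and dense in $\mathcal E$, and let $\Sigma\subset C$ satisfy*
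$$\Sigma\cap\operatorname{conv}(\mathcal E\cup\{0\})=\mathcal E\setminus\mathcal B.$$
*For every method there is a compact convex $X\subset C$ such that $X\cap\Sigma\ne\emptyset$, but the outputs for $T_1=P_X$ do not converge to a point of $X\cap\Sigma$.*

To prove it, we answer the queries while maintaining the following objects:

- points $b_0,b_1\in\mathcal B$, with disjoint compact neighbourhoods $U_0,U_1$ in $\mathcal E$;
- a finite set $\mathcal I$, initially $\{0\}$, whose points lie in $\mathcal B$ or in the open ball bounded by the sphere;
- the compact convex set $O=\operatorname{conv}(\mathcal I\cup U_0\cup U_1)$.

From step to step $\mathcal I$ increases, while $U_0$, $U_1$ and $O$ decrease. By strict convexity, every point of $O$ on the sphere lies in $\mathcal I\cup U_0\cup U_1$. Write $U_0^0,U_1^0$ for the initial neighbourhoods, and fix an enumeration of $\mathcal B$.

Given a query $z$, let $v=P_Oz$. If $v$ lies in $\mathcal B$ or in the open ball, answer $v$ and add it to $\mathcal I$.

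Otherwise $v\in(U_0\cup U_1)\setminus\mathcal B$. Shrink the neighbourhoods about $b_0$ and $b_1$ so as to exclude $v$. The resulting hull $O'$ misses $v$, so $\operatorname{dist}(z,O')>\|z-v\|$. Choose $t\in(0,1)$ with $\|z-tv\|<\operatorname{dist}(z,O')$. The point $tv$ belongs to the old $O$, and we add it to $\mathcal I$. The projection of $z$ onto the new hull is not in $O'$, so it gives positive weight to $tv$ and lies in the open ball. Answer this projection and add it to $\mathcal I$.

After the output $x_n$, choose $i$ with $\operatorname{dist}(x_n,U_i^0)\ge\operatorname{dist}(x_n,U_{1-i}^0)$. *Move* $b_i$ to a point of $\mathcal B$ in the relative interior of $U_i$ that is not among the first $n$ points of $\mathcal B$. This is possible because $\mathcal E$ has no isolated points. Shrink $U_i$ about it so as to exclude those $n$ points. Then shrink both neighbourhoods to diameter at most $1/n$.

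Let $X$ be the intersection of the sets $O$ at the ends of all steps. Every answer belongs to $X$ and is the projection of its query onto a superset of $X$. So all answers are values of $P_X$.

The sets $U_i$ shrink to points $c_i\in X$, and $X\cap\Sigma=\{c_0,c_1\}\setminus\mathcal B$. Moreover, $c_i\notin\mathcal B$ exactly when $b_i$ is moved infinitely often. This happens for at least one $i$, so $X\cap\Sigma\ne\emptyset$. But if $x_n\to c_i$, then $b_i$ is moved only finitely often, and so $c_i\notin\Sigma$. The claim is proved.

(i) Let $H_1=Y\times Z$, $H_2=Z$ and $A(y,z)=z$. Let $C$ be the product of the two unit balls and $Q$ the unit ball of $Z$. Put $\Phi_1(y,z)=-y$ and $\Phi_2(z)=-z$. For $\omega=(\ell_1,\ell_2)$,
$$\Gamma_\omega=\{\pi(\omega)\}\cap Fix(T_1),\qquad\pi(\omega)=(\ell_1/|\ell_1|,\ \ell_2/|\ell_2|).$$
The map $\pi$ embeds $\Lambda$ homeomorphically in a sphere. Apply the claim with $\Sigma=\pi(\Omega)$, with $\mathcal E$ the image of the Cantor set from Lemma 2.5, and with $\mathcal B=\mathcal E\setminus\Sigma$.

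In (ii) and (iii), take $\Phi_1(x)=-x$. Make the second problem trivial by taking $H_2=Z=\mathbb R$, $Q=\{0\}$, $A=0$ and $\Phi_2=0$.

(ii) Let $\mathcal E=\{(\cos t,\sin t,0):0\le t\le\pi/2\}$, and let $\mathcal B=\{b^1,b^2,\dots\}$ be dense in it. Let $C$ be the convex hull of the compact set
$$\{0\}\cup\mathcal E\cup\{b^k+(0,0,1/k):k\ge1\}.$$
The efficient solutions for $G_1$ form the set $\Sigma$ of coordinatewise maximal points of $C$.

No point of $\mathcal B$ is maximal. A point of $\operatorname{conv}(\mathcal E\cup\{0\})\setminus\mathcal E$ is dominated by a point of $\mathcal E$. Now let $x\in\mathcal E\setminus\mathcal B$, and suppose that $y\in C$ and $y\ge x$. Then $\langle x,y\rangle\ge1$. Every generator of $C$ other than $x$ has inner product less than $1$ with $x$, so $y=x$. Hence the claim applies.

(iii) Take orthonormal vectors $h_0,h_1$ and the self-dual cone $P=\{v:\|v\|\le\sqrt2\langle v,h_0\rangle\}$. By separation, the weak solutions for $G_1$ are the unit vectors in $P$.

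Start two sequences of points at $\frac34h_0+\frac14h_1$ and $\frac34h_0-\frac14h_1$. Answer each query $z_n$ by its projection $q_n$ onto the convex hull of the points constructed so far.

After the output $x_n$, extend the second sequence if $\langle x_n,h_1\rangle\ge0$, and the first otherwise. To extend a sequence whose last point is $b$, append $b+w$. Here $\|w\|^2=(1-\|b\|^2)/2$, and $w$ is orthogonal to all queries and points so far, hence also to $h_0$ and $h_1$. By induction,
$$\langle z_j-q_j,b+w-q_j\rangle=\langle z_j-q_j,b-q_j\rangle\le0\qquad(j\le n).$$
So all answers are values of $P_X$, where $X\subset C$ is the closed convex hull of both sequences.

Each sequence has orthogonal increments. It either stops inside the open ball or converges to a unit vector, which lies in $P$ because $3/4>1/\sqrt2$. At least one sequence is infinite, so a weak solution exists.

The constructed points and these limits form a compact set. If $x\in X$ is a unit vector, then $\langle x,\cdot\rangle$ attains the value $1$ on this set, so $x$ belongs to it. The weak solutions of (1) are therefore exactly the limits of the infinite sequences. If $x_n$ converged weakly to one of them, then $\langle x_n,h_1\rangle\to\pm\frac14$, and that sequence would be extended only finitely often. This is a contradiction. □

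## 4 Numerical example

The limit in the following example can be determined exactly. No computer experiment is involved.

**Example 4.1** Let $C$ be the unit disc in $H_1=Y=\mathbb R^2$, with $P=\mathbb R^2_+$, $e=(1,1)$ and $\Phi_1(x)=-x$. Let $H_2=Q=Z=\mathbb R$, $d=1$, $Ax=x^1+x^2$ and $\Phi_2(y)=\frac12(y-\frac75)^2$. Take $F_i=0$, $\Psi_i=0$, $N=1$ and $T_1=I$.

There is no strong solution, since no point of the disc maximizes both coordinates. The weak solutions for $G_1$ form the arc of the unit circle in the first quadrant. Hence
$$\Gamma(\Lambda)=\Big\{\Big(\frac35,\frac45\Big),\Big(\frac45,\frac35\Big)\Big\}.$$
For the weight $(t,1-t)$, the scalarized split problem is solvable only when $t=3/7$ or $t=4/7$.

Choose the parameters as follows:

- $r=s=1$, $\xi=\frac12$, $\gamma=\eta=0$ and $u=(1,0)$;
- $a=\frac14$, $\beta_n=\lambda_{n,1}=\frac12$ and $\alpha_n=1/(n+3)$;
- $|\theta_n|\|x_n-x_{n-1}\|\le n^{-2}$.

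Writing $(t_k,1-t_k)$ for the selected weight, (6) becomes

$$
\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\[2pt]
y_n=P_C\Big(w_n-\frac14\big(w_n^1+w_n^2-\frac75\big)(1,1)+(t_k,1-t_k)\Big),\\[2pt]
x_{n+1}=\frac{1}{n+3}u+\frac12x_n+\big(\frac12-\frac1{n+3}\big)y_n .
\end{cases}
$$

The squared distances from $u$ to the two solutions are $4/5$ and $2/5$. So for $\Omega_m=\Lambda$ and any $\delta\in(0,2/5)$, Theorem 3.1 gives
$$t_k\to\frac47,\qquad x_n\to\Big(\frac45,\frac35\Big),$$
and this limit is the nearest weak solution. The conclusion holds even when the grids contain only dyadic $t$, in which case none of the scalarized split problems used by the algorithm has a solution.
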